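# Learning Deterministic Parity Automata with Loop-Index Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michaliszyn and Otop showed that deterministic Büchi automata can be learned in polynomial time from membership, equivalence and loop-index queries, with no more states than the target. We prove the same for deterministic parity automata, and hence for all ω-regular languages, with a teacher who answers membership queries only by yes or no. For a target with $n$ states and priorities $0,\dots,d$, our deterministic algorithm asks fewer than $(d+2)n$ equivalence queries. For Büchi automata this replaces a cubic bound by $3n$, which is optimal up to a logarithmic factor. The method also learns limit-average automata exactly. For Rabin, Streett and Muller automata, the corresponding task is NP-hard.

## 1 Introduction

Active learning constructs an automaton by questioning a teacher. Over finite words, Angluin's $L^*$ algorithm [1] finds the minimal automaton in polynomial time from membership and equivalence queries. Over infinite words, even minimising a given deterministic Büchi automaton (DBA) is NP-complete [19].

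**The framework.** Michaliszyn and Otop [14] avoid this obstacle with *loop-index queries*, which ask when the run of the target on an ultimately periodic word becomes periodic. Their main theorem [14, Theorem 12] learns an $n$-state DBA in polynomial time with $O(n^3)$ equivalence queries, and returns a DBA with at most $n$ states.

DBA do not recognise all ω-regular languages. For deterministic parity automata (DPA), which do, [14] needs a stronger teacher, who discloses the decisive priority of every queried word. Polynomial-time learning of Rabin, Streett, Muller and limit-average automata is left open there.

**Results.** We keep the original teacher and the requirement that the output has at most $n$ states.

- DPA with priorities $0,\dots,d$ are learnable in deterministic polynomial time with fewer than $(d+2)n$ equivalence queries (Theorem 11). Only one bit of each loop index is used.
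- For DBA this gives fewer than $3n$ equivalence queries, and $\Omega(n/\log n)$ are necessary (Proposition 12).
- Limit-average automata are exactly learnable in polynomial time with fewer than $3n$ equivalence queries (Theorem 13).
- Unless P = NP, there is no such learner with polynomial-size hypotheses for Rabin, Streett or Muller automata (Theorem 15).

**Paper organization.** Sections 2–4 give the definitions, the context and the learning problem. Section 5 proves the structural results, and Section 6 turns them into an algorithm. Section 7 treats the other kinds of automata.

## 2 Preliminaries

**Automata and runs.** A *transition system* consists of an alphabet $\Sigma$, a finite set $Q$ of states, an initial state $q_0$ and a total deterministic transition function. We write $q\cdot w$ for the state reached from $q$ on $w$. An automaton adds a condition on the set $I$ of states visited infinitely often.

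- A *DPA* assigns priorities in $\{0,\dots,d\}$ to states, and accepts if the least priority in $I$ is even. A *DBA* is the case $d=1$. By renumbering we may assume $d\le|Q|$.
- A *Rabin* automaton lists pairs $(B,G)$ of sets of states, and accepts if for some pair $I$ avoids $B$ and meets $G$. A *Streett* automaton uses the negated condition.
- A *Muller* automaton lists the accepting sets $I$.

The *value* $\mathcal T(\alpha)$ of an infinite word is $0$ if $\mathcal T$ accepts it and $1$ otherwise. We write $\mathcal T_q(\alpha)$ for the value when the run starts in $q$.

**The loop index.** For an ultimately periodic word $a_1a_2\cdots$, the *loop index* is the least $j$ such that the sequence $(q_0\cdot a_1\cdots a_i,\ a_{i+1})_{i\ge j}$ is periodic, as in [14, Example 1].

For nonempty $v$, a state $q$ is *$v$-periodic* if $q\cdot v^t=q$ for some $t\ge1$. The least such $t$ is at most $|Q|$. The state $q_0\cdot w$ is $v$-periodic exactly when the loop index of $wv^\omega$ is at most $|w|$. This comparison is our only use of the loop index.

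**Fact 1.** *If $N\ge|Q|$, then $q\cdot v^N$ is $v$-periodic. If $v$ begins with the letter $a$, then $q\mapsto q\cdot a$ is injective on the $v$-periodic states.*

*Proof.* The first claim is the pigeonhole principle. If $p,q$ are $v$-periodic and $p\cdot a=q\cdot a$, a common period $t$ gives $p=p\cdot v^t=q\cdot v^t=q$. ∎

## 3 Related work and technical motivations

Membership and equivalence queries suffice to learn weak automata in polynomial time [12]. The algorithms for larger classes in [2, 11] pass through families of DFA, and come with no polynomial bound in the size of a deterministic target. Bohn and Löding [5] show that assuming an informative right congruence does not make active learning easier. Their passive learner for DPA [6] has only an exponential bound on the data it needs in general. Limit-average automata are learned up to a set of measure zero in [13].

The closest work is [14] and its journal version [15]. Our comparisons refer to the conference text, the only one of the two available to us. Its argument rests on the fact that all states on a rejecting cycle of a DBA are rejecting. In a DPA, a yes/no answer does not determine the priority of any particular state.

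A second difficulty is that the queries need not separate the states of the target.

**Example 2.** Take two states, swapped by $a$ and fixed by $b$, and accept if only one state is visited infinitely often. This Muller automaton accepts, from either state, the words with finitely many $a$'s. Both states are $v$-periodic for every $v$. So no query separates them, yet no one-state automaton recognises the language.

**Our results in this context.** We show that, within a component, the letters act *bijectively* on the states that the queries fail to separate. Parity conditions survive the merging of such states, unlike the condition in Example 2. Bijectivity also lets the learner search these hidden states in polynomial time.

**Other related work.** The tables of Section 5.1 come from [1], and Lemma 4 is the counterexample analysis of Rivest and Schapire [17]. Random walks were used to learn permutation automata in [18]. We use their deterministic counterpart from [16]. The layers of Section 5.4 follow the nested-difference method of [10] and the normalisation of priorities in [7]. Casares [8] reduced graph colouring to the minimisation of Rabin automata. Section 7.2 uses a different construction, because the loop index must not reveal the colouring.

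## 4 Framework

The teacher holds a target $\mathcal T$ with state set $Q$ and $n=|Q|$. Ultimately periodic words $uv^\omega$ are given as pairs $(u,v)$. As in [14], the learner may ask:

- a *membership query*, which returns $\mathcal T(uv^\omega)$;
- a *loop-index query*, which returns the loop index of $uv^\omega$ in $\mathcal T$;
- an *equivalence query*, which confirms a hypothesis or returns a pair $(u,v)$ on which it differs from $\mathcal T$.

**Problem 3.** *Given $\Sigma$ and the teacher, construct an automaton of the same kind as $\mathcal T$, equivalent to $\mathcal T$, with at most $n$ states.*

Hypotheses must also be of the same kind as $\mathcal T$. The learner is not told $n$. We write $m$ for the largest length $|u|+|v|$ of a counterexample.

## 5 Theory

We first build a transition system from the teacher's answers. We then give polynomially many tests which force the target to cover its components, and use the covering to assign priorities.

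### 5.1 Transition systems based on experiments

An *experiment* is a pair $(x,v)$ of words with $v$ nonempty. Its *outcome* at a state $q$ consists of $\mathcal T_q(xv^\omega)$ and the bit telling whether $q\cdot x$ is $v$-periodic. Its outcome *after a word* $w$ is its outcome at $q_0\cdot w$, which costs two queries. For a set $E$ of experiments, the *row* of a state or word is the vector of its outcomes.

A *table* consists of $E$ and a prefix-closed set $R\ni\epsilon$ of words with pairwise distinct rows. These words reach distinct states, so $|R|\le n$. To *close* the table, we add to $R$ a word $ra$ with $r\in R$, $a\in\Sigma$ and a new row, as long as one exists.

A closed table defines a transition system $\mathcal A$ with states $R$ and initial state $\epsilon$. The successor $r\circ a$ is the element of $R$ with the row of $ra$. Put $[w]=\epsilon\circ w$. Then $[r]=r$ for $r\in R$. If adding experiments and closing does not enlarge $R$, then $\mathcal A$ is unchanged.

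A word $w$ is *faithful* if $w$ and $[w]$ have the same row.

**Lemma 4.** *From an unfaithful word $w$ one can find, in polynomial time, an experiment whose addition enlarges $R$ on closing. It has the form $(yx,v)$, where $(x,v)\in E$ and $y$ is a suffix of $w$.*

*Proof.* Let $w=a_1\cdots a_k$, and let $(x,v)\in E$ separate $w$ from $[w]$. Let $o_i$ be its outcome after $[a_1\cdots a_i]\,a_{i+1}\cdots a_k$. As $o_0\ne o_k$, there is $i$ with $o_{i-1}\ne o_i$. For $r=[a_1\cdots a_{i-1}]$, the experiment $(a_{i+1}\cdots a_kx,v)$ separates $ra_i$ from $r\circ a_i$. The old experiments separate $ra_i$ from the rest of $R$. ∎

### 5.2 Exploring a component

A *component* is a maximal strongly connected set of states of $\mathcal A$ that contains a cycle. Its *root* is the member added to $R$ first. A transition $(r,a)$ is *inner* if $r$ and $r\circ a$ lie in the same component.

We use the universal traversal sequences for consistently labelled regular digraphs due to Reingold, Trevisan and Vadhan. In terms of permutations, their result reads as follows.

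**Theorem 5 ([16]).** *Given $N$ and $k$, one can compute in time polynomial in $N$ and $k$ a sequence $i_1,\dots,i_s\in\{1,\dots,k\}$ with the following property. Let $\sigma_1,\dots,\sigma_k$ be permutations of a set of at most $N$ points. From any point, the walk that applies $\sigma_{i_1},\sigma_{i_2},\dots$ in turn visits the whole orbit of that point.*

**Lemma 6.** *Given $N$ and a component $C$ with root $c$, one can compute in polynomial time a prefix-closed set $X_C$ of words labelling paths from $c$ inside $C$, with the following property.*

*Assign to each inner transition $e$ of $C$ a permutation $\pi_e$ of a set of at most $N$ points. Let $\pi_x$ be their composition along the path from $c$ labelled $x$. Then for every point $q$ and every path $x$ from $c$ inside $C$, some $x'\in X_C$ satisfies $c\circ x'=c\circ x$ and $\pi_{x'}(q)=\pi_x(q)$.*

*Proof.* Fix a spanning tree of $C$ directed away from $c$. Let $x_r$ label the tree path to $r$, and let $y_r$ label a shortest path from $r$ to $c$. For an inner transition $e=(r,a)$, put $z_e=x_r\,a\,y_{r\circ a}$, which is a loop at $c$.

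Apply Theorem 5 with the inner transitions as indices, obtaining $e_1,\dots,e_s$. Let $X_C$ consist of all prefixes of the words $z_{e_1}\cdots z_{e_j}x_r$ for $0\le j\le s$ and $r\in C$.

Let $O$ be the orbit of $q$ under the permutations $\pi_{z_e}$, and let $O_r=\pi_{x_r}(O)$. The words of $X_C$ reach every pair $(r,p)$ with $p\in O_r$. Since $q\in O_c$, it suffices to show that $\pi_e(O_r)=O_{r'}$ for every inner transition $e$ from $r$ to $r'$.

Let $\rho$ be the permutation along $y_{r'}$. The word $x_{r'}y_{r'}$ is either empty or equal to $z_f$ for the tree transition $f$ entering $r'$. Hence $\rho(O_{r'})=O$. Also $\rho(\pi_e(O_r))=\pi_{z_e}(O)=O$. The claim follows because $\rho$ is injective. ∎

### 5.3 Stable tables

Let $S$ be a set of pairs $(u,v)$, and let $V$ be the set of all rotations of their second components. For each inner transition $e=(r,a)$, fix a shortest word $\ell_e$ that begins with $a$ and satisfies $r\circ\ell_e=r$.

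A closed table is *$(S,N)$-stable* if $E$ contains all $(\epsilon,v)$ with $v\in V$ and all $(\epsilon,\ell_e)$, and the following *test words* are faithful:

- **(T1)** $uv^N$, for $(u,v)\in S$;
- **(T2)** $r\ell_e^N$, for inner transitions $e=(r,a)$;
- **(T3)** $cx$ and $cxv^t$, for components $C$ with root $c$, $x\in X_C$, $v\in V$ and $1\le t\le N$.

For $r$ in a component with root $c$, the *fibre* over $r$ is the nonempty set
$$F_r=\{q_0\cdot cx : c\circ x=r\}\subseteq Q .$$
Fibres are used only in the analysis. They depend only on $\mathcal T$, $\mathcal A$ and the roots.

**Lemma 7 (Covering).** *Let the table be $(S,N)$-stable with $N\ge n$.*

*(a) Every state in $F_r$ has the row of $r$. In particular, distinct fibres are disjoint.*

*(b) For each inner transition $(r,a)$, the letter $a$ maps $F_r$ bijectively onto $F_{r\circ a}$.*

*(c) For $v\in V$ and $q\in F_r$, the state $q$ is $v$-periodic in $\mathcal T$ if and only if $r$ is $v$-periodic in $\mathcal A$.*

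*Proof.* Fix a component $C$ with root $c$, and put $q_c=q_0\cdot c$. Let $G_r$ be the set of all states of $\mathcal T$ with the row of $r$.

Consider an inner transition $e=(r,a)$. By Fact 1 and (T2), the state $q_0\cdot r\ell_e^N$ is $\ell_e$-periodic and lies in $G_r$. Since $(\epsilon,\ell_e)\in E$, every state in $G_r$ is $\ell_e$-periodic. By Fact 1, the letter $a$ is injective on $G_r$. Extend this injection to a permutation $\pi_e$ of $Q$. For a path $x$ from $c$ inside $C$ we then have:

(∗) If $\pi_y(q_c)\in G_{c\circ y}$ for all proper prefixes $y$ of $x$, then $\pi_x(q_c)=q_c\cdot x$.

(a) For $x\in X_C$, (T3) gives $q_c\cdot x\in G_{c\circ x}$. As $X_C$ is prefix-closed, induction with (∗) gives $\pi_x(q_c)\in G_{c\circ x}$ for all $x\in X_C$. Lemma 6 extends this to *every* path $x$ from $c$ inside $C$. Now (∗) applies to all these paths, so $F_r\subseteq G_r$.

(b) The letter $a$ maps $F_r$ into $F_{r\circ a}$, and does so injectively by (a). Since $C$ is strongly connected, all its fibres have the same size.

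(c) If $r\circ v^t=r$, then $v^t$ permutes $F_r$ by (b), so $q$ is $v$-periodic. Conversely, let $q\cdot v^t=q$ with $1\le t\le n$. By Lemma 6 and (∗), there is $x\in X_C$ with $c\circ x=r$ and $q_c\cdot x=q$. The words $cx$ and $cxv^t$ are faithful and both reach $q$. Hence $r$ and $r\circ v^t$ have the same row, so they are equal. ∎

A *$V$-cycle* of $\mathcal T$ or $\mathcal A$ is a pair $(p,v)$ such that $v\in V$ and $p$ is $v$-periodic. We identify it with the run from $p$ on $v^\omega$. In $\mathcal T$, its *label* is $\mathcal T_p(v^\omega)$. In $\mathcal A$, where $p$ is a word, its label is the table entry $\mathcal T(pv^\omega)$. The *lifts* of a $V$-cycle $(r,v)$ of $\mathcal A$ are the pairs $(p,v)$ with $p\in F_r$.

**Lemma 8.** *Let the table be $(S,N)$-stable with $N\ge n$.*

*(a) The lifts of $(r,v)$ are $V$-cycles with the label of $(r,v)$. After any prefix $y$ of $v^\omega$, each state of $F_{r\circ y}$ is occupied by exactly one lift, and no lift is elsewhere.*

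*(b) Every $V$-cycle of $\mathcal T$ that meets a fibre is a lift.*

*Proof.* Part (a) follows directly from Lemma 7. For (b), let $(p,v)$ pass through $q\in F_r$. From there on, the run is a $V$-cycle $(q,v')$ for a rotation $v'$ of $v$. By Lemma 7(c) this cycle is a lift, so it stays in the fibres. It returns to $p$, so $p$ lies in a fibre, and Lemma 7(c) applies to $(p,v)$. ∎

### 5.4 Assigning priorities

Let $\mathcal T$ be a DPA. For $\mathcal B\in\{\mathcal T,\mathcal A\}$, define *layers* $D_0(\mathcal B)\supseteq D_1(\mathcal B)\supseteq\cdots$ as follows.

- $D_0(\mathcal B)$ contains all states.
- $D_{k+1}(\mathcal B)$ contains the states of those $V$-cycles that stay in $D_k(\mathcal B)$ and have label $(k+1)\bmod 2$.

If some layer is empty, the *level* of a state is the index of the last layer containing it.

When $D_{k+2}=D_k$, the sequence is constant from $k$ on. So if some layer of $\mathcal A$ is empty, then $D_{2|R|}(\mathcal A)$ is. In that case the *hypothesis* $\mathcal H$ is $\mathcal A$ with the levels as priorities. Otherwise it is undefined. All of this can be computed from the table in polynomial time.

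**Lemma 9.** *The levels in $\mathcal T$ are defined, are at most $d$, and do not decrease when $V$ grows.*

*Proof.* By induction, the states in $D_k(\mathcal T)$ have priority at least $k$. Indeed, on a cycle contributing to $D_{k+1}$, the least priority is at least $k$ and has the parity of $k+1$. Hence $D_{d+1}(\mathcal T)=\emptyset$. A second induction on $k$ shows that each layer is monotone in $V$. ∎

**Lemma 10.** *Let the table be $(S,N)$-stable with $N\ge n$. Then $\mathcal H$ is defined, every $q\in F_r$ has the same level as $r$, and $\mathcal H$ agrees with $\mathcal T$ on $uv^\omega$ for all $(u,v)\in S$.*

*Proof.* We show by induction on $k$ that for $q\in F_r$,
$$q\in D_k(\mathcal T)\iff r\in D_k(\mathcal A).$$
This is trivial for $k=0$. If it holds for $k$, then a lift stays in $D_k(\mathcal T)$ exactly when the cycle below it stays in $D_k(\mathcal A)$. A cycle witnessing $r\in D_{k+1}(\mathcal A)$ has a lift through $q$, by Lemma 8(a). A cycle witnessing $q\in D_{k+1}(\mathcal T)$ is a lift of a cycle through $r$, by Lemma 8(b). Lifts preserve labels, which completes the induction.

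States of $\mathcal A$ outside the components lie on no cycle, and so are not in $D_1(\mathcal A)$. By Lemma 9, $D_{d+1}(\mathcal A)=\emptyset$, and $\mathcal H$ is defined.

Take a $V$-cycle of $\mathcal A$ whose least level is $k$. It stays in $D_k$ but not in $D_{k+1}$, so its label is $k\bmod2$. Thus $\mathcal H$ gives every $V$-cycle its label.

Finally, let $(u,v)\in S$ and $r=[uv^N]$. Since $|R|\le N$, the pair $(r,v)$ is a $V$-cycle. Therefore $\mathcal H(uv^\omega)=\mathcal T(rv^\omega)=\mathcal T(uv^\omega)$, where the last equality holds by (T1). ∎

## 6 Algorithm

The learner does not know $n$, so it uses the number of the current round as $N$.

**Algorithm 1.** Learning a DPA.

```
R := {ε};  E := ∅;  S := ∅
for N = 1, 2, 3, ... do
    STABILISE(S, N)
    if the hypothesis H is defined then
        ask an equivalence query for H
        if H is correct then return H
        add the counterexample to S
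```

### 6.1 Stabilisation

The procedure STABILISE$(S,N)$ works as follows.

1. Add $(\epsilon,v)$ to $E$ for all $v\in V$, and close the table.
2. Add $(\epsilon,\ell_e)$ for all inner transitions $e$, and close the table. If $R$ has grown, repeat this step.
3. If some test word is unfaithful, add the experiment of Lemma 4, close the table and go to step 2.

Every repetition enlarges $R$, so there are fewer than $n$ repetitions in the whole execution. On exit, the table is $(S,N)$-stable.

### 6.2 Complexity and correctness

Let $\Phi$ be the sum of the levels of all states of $\mathcal T$. By Lemma 9, it never decreases and is at most $dn$.

Consider a round $N\ge n$ that is not the last. By Lemma 10, its hypothesis is defined, so it receives a counterexample. By the same lemma, the hypothesis of round $N+1$ is correct on that counterexample. Hence the two hypotheses differ.

Suppose that $R$ has not grown between them. Then they have the same transition system and the same fibres, so some $r\in R$ has changed its level. This state lies in a component, since all other states have level $0$. By Lemma 10, the states in $F_r$ have changed their level too, so $\Phi$ has increased.

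Thus $|R|+\Phi$ increases in every round after the $n$-th. It lies between $1$ and $n+dn$, so there are fewer than $(d+2)n$ rounds.

It follows that $N$ and $|S|$ are polynomially bounded. By Lemma 6, so are the number and the lengths of the test words. These do not depend on the lengths of the experiments. The set $E$ receives:

- at most $m$ experiments per counterexample;
- at most $n|\Sigma|$ experiments for each of at most $n$ transition systems;
- fewer than $n$ experiments from Lemma 4, each lengthening an earlier one by at most one test word.

The running time is therefore polynomial. The output has $|R|\le n$ states and has been confirmed by the teacher. We have proved the main theorem.

**Theorem 11.** *A deterministic algorithm learns every DPA with $n$ states and priorities in $\{0,\dots,d\}$ from Boolean membership, equivalence and loop-index queries, in time polynomial in $n$, $|\Sigma|$ and $m$. It asks fewer than $(d+2)n$ equivalence queries. Every hypothesis, including the output, is a DPA with at most $n$ states.*

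If $d$ is known, the learner may skip hypotheses with a priority above $d$. These occur only while $N<n$, so the analysis is unchanged. For $d=1$, this learns DBA with DBA hypotheses and fewer than $3n$ equivalence queries.

### 6.3 The number of equivalence queries

The following bound is known for DFA [4]. It persists in the presence of loop-index queries.

**Proposition 12.** *Every deterministic polynomial-time learner for DBA over $\{0,1\}$ asks $\Omega(n/\log n)$ equivalence queries on some target with at most $n$ states.*

*Proof.* For secrets $s_0,\dots,s_{k-1}\in\{0,1\}^\ell$, consider the words beginning with $1^i0s_i$ for some $i<k$. A DBA with $2k\ell+2$ states recognises them. It counts the initial ones, and enters a rejecting sink after $1^k$. Otherwise it reads exactly $\ell$ letters after the first $0$, remembers whether they match, and only then enters a sink. Its loop indices do not depend on the secrets.

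The teacher fixes the secrets one at a time. A membership query concerning an unfixed secret is rejected, which excludes one candidate. On an equivalence query, let $s_i$ be the first unfixed secret. If the hypothesis accepts $1^i0s0^\omega$ for some $s\in\{0,1\}^\ell$, the teacher returns this word and excludes $s$. Otherwise it fixes $s_i$ to a remaining candidate and returns $1^i0s_i0^\omega$.

Choose $\ell=O(\log n)$ so that $2^\ell$ exceeds the number of queries by at least two, and let $k=\lfloor(n-2)/(2\ell)\rfloor$. An unfixed secret always has two candidates left. So the learner cannot stop before all $k$ secrets are fixed, which takes $k$ equivalence queries. ∎

## 7 Extensions

### 7.1 Deterministic limit-average automata

A *limit-average automaton* has rational weights $\gamma(q)$ on its states, written in binary. The value of a word is the limit inferior of the average weights of the prefixes of its run. Membership queries return this value.

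Inequivalent automata differ on an ultimately periodic word. Otherwise their weights would have equal sums on every reachable cycle of the product, and their partial sums would differ by a bounded amount.

Sections 5.1–5.3 use only the identity $\mathcal T_q(x\alpha)=\mathcal T_{q\cdot x}(\alpha)$, so they remain valid.

**Theorem 13.** *Problem 3 for limit-average automata can be solved with fewer than $3n$ equivalence queries, in deterministic time polynomial in the size of the target and in $m$.*

*Proof.* For a $V$-cycle $z$, let $f_z$ be the vector of limit frequencies of the states on $z$. In Algorithm 1, take as weights of $\mathcal H$ a solution $\eta\in\mathbb Q^R$ of the system
$$\langle f_z,\eta\rangle=\operatorname{label}(z)\qquad\text{for all $V$-cycles $z$ of }\mathcal A,$$
found by Gaussian elimination. If there is none, $\mathcal H$ is undefined.

For $N\ge n$ the system is solvable. Let $\eta(r)$ be the average of $\gamma$ over $F_r$, and $0$ outside the components. By Lemma 8(a), $\langle f_z,\eta\rangle$ is the average of the values of the lifts of $z$, all of which equal its label. As in the last paragraph of the proof of Lemma 10, every solution gives a hypothesis that is correct on $S$.

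Redefine $\Phi\le n$ as the dimension of the span of the vectors $f_z$ over the $V$-cycles of $\mathcal T$. It never decreases. Suppose that $R$ does not grow from round $N\ge n$ to round $N+1$. The new system contains the old one and is solvable, but the old solution fails it. Hence the span of the frequency vectors of $\mathcal A$ has grown.

Consider the linear map $\mathbb Q^Q\to\mathbb Q^R$ that sums the coordinates in each fibre and discards the others. It is the same in both rounds. By Lemma 8, it maps the span for $\mathcal T$ onto the span for $\mathcal A$. So $\Phi$ has increased.

The count of Section 6.2 now gives fewer than $3n$ rounds. The frequencies and labels have polynomial bit length, so the running time is polynomial. ∎

### 7.2 Rabin, Streett and Muller automata

We hide a graph colouring inside the fibres. Let $\Gamma$ be a graph with vertex set $W$ and at least one edge, and let $\Sigma=W\cup\{t_u:u\in W\}$. For adjacent $u,v$, put $\Sigma_{uv}=\{u,v,t_u,t_v\}$. Let $L_{uv}$ consist of the words having a suffix that

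- uses only letters of $\Sigma_{uv}$,
- contains $t_u$ infinitely often, and
- has an even number of $u$'s between any two occurrences of $t_u$.

Let $L$ be the union of the $L_{uv}$ over all ordered adjacent pairs. Put $K=4|\Sigma|$ and
$$L'=\{a_0a_1a_2\cdots : a_0a_Ka_{2K}\cdots\in L\}.$$

**The automata $\mathcal T_h$.** Let $h:W\to\mathbb F_2^k\setminus\{0\}$ be a proper colouring of $\Gamma$, and put $h(t_u)=0$. The states of $\mathcal T_h$ are pairs $(b,g)$ with $b\in\{0\}\cup\Sigma\cup\{2,\dots,K-1\}$ and $g\in\mathbb F_2^k$. The initial state is $(0,0)$. The letter $a$ leads from $(0,g)$ to $(a,g+h(a))$. The other transitions ignore the letter:
$$(a,g)\to(2,g)\to\dots\to(K-1,g)\to(0,g).$$
For $k=2$ there are $5K-4$ states.

For adjacent $u,v$, the vectors $h(u),h(v)$ are linearly independent. Choose a linear form $\lambda$ with $\lambda(h(u))=1$ and $\lambda(h(v))=0$. On letters of $\Sigma_{uv}$, the bit $\lambda(g)$ counts the $u$'s modulo $2$. For each $\beta\in\mathbb F_2$, take the Rabin pair
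$$B=\{(a,g):a\in\Sigma\setminus\Sigma_{uv}\}\cup\{(t_u,g):\lambda(g)\ne\beta\},\qquad G=\{t_u\}\times\mathbb F_2^k .$$
With these pairs, $\mathcal T_h$ recognises $L'$. As a Streett automaton it recognises the complement.

There is also a short Muller condition. The set $I$ of a run is determined by its states $(a,g)$ with $a\in\Sigma$. In an accepting run, these lie in the product of some $\Sigma_{uv}$ with a coset of the span of $h(u),h(v)$, a set of size $16$. So a list of $O(2^k|W|^2)$ sets suffices, and it is easy to compute.

*The loop index in $\mathcal T_h$ does not depend on $h$.* Indeed, suppose that the input and the first coordinate have period $p$ from some position on. Every period adds the same vector to $g$, so the whole run has period $2p$ from that position. The converse is immediate.

**Lemma 14.** *Suppose that $L'$ is recognised by a deterministic automaton with fewer than $5K$ states whose acceptance depends only on $I$. Then $\Gamma$ is 3-colourable.*

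*Proof.* Words $x,x'$ whose lengths differ modulo $K$ reach different states. To see this, take a non-isolated vertex $u$. Continue with $t_u$ at the positions that count after $x$, and with $u$ elsewhere. This continuation is accepted after $x$ and rejected after $x'$.

So for some residue modulo $K$, the set $P$ of states reached at such lengths has at most four elements. Let each $a\in\Sigma$ act on $P$ as $a^K$. This gives an automaton on $P$ that recognises $L$ from every state. Its acceptance depends only on the set of transitions used infinitely often.

Fix an edge $uv$ and define two monoids $Y_2\subseteq Y_1$.

- $Y_1$ contains the words over $\Sigma_{uv}$ in which the number of $u$'s is even, both in total and before each $t_u$.
- $Y_2$ contains the words of $Y_1$ without $t_u$ in which the number of $v$'s is even, both in total and before each $t_v$.

Call $p\in P$ *$Y_i$-recurrent* if for every $y\in Y_i$ there is $y'\in Y_i$ with $p\cdot yy'=p$. From every state, some word of $Y_i$ leads to a $Y_i$-recurrent state, and words of $Y_i$ preserve $Y_i$-recurrence. Since $Y_2\subseteq Y_1$, some $p$ is recurrent for both monoids.

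We claim that for $w\in\{u,v\}^*$, the state $p\cdot w$ determines the parities of the numbers of $u$'s and $v$'s in $w$. Suppose instead that $p\cdot w=p\cdot w'$ and the parities differ. Put
$$(i,t,o)=\begin{cases}(1,\ t_u,\ t_vvt_v)&\text{if the parities of $u$ differ,}\\ (2,\ t_v,\ \epsilon)&\text{otherwise.}\end{cases}$$
The words $o$, $wwt$ and $w'w't$ lie in $Y_i$. Choose $y_0,y_1,y_2\in Y_i$ that complete them to loops at $p$, and set
$$x=(oy_0)(wwty_1)(w'w'ty_2),\qquad x'=w'wty_1 .$$
The word $x$ lies in $Y_i$ and contains $t$, so $x^\omega\in L$. The word $x'$ is a loop at $p$ that uses only transitions used by $x$. Hence $(xx')^\omega\in L$.

If $i=1$, then $xx'$ has an odd number of $u$'s and contains $t_vvt_v$. If $i=2$, it has an odd number of $v$'s and no $t_u$. In both cases $(xx')^\omega$ lies in no $L_{uz}$ and no $L_{vz}$. It contains no other letter $t_z$, so it is not in $L$. This contradiction proves the claim.

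All four pairs of parities occur and $|P|\le4$, so the claim identifies $P$ with $\mathbb F_2^2$. The letters $u$ and $v$ act as two different nonzero translations. Thus adjacent vertices act on $P$ as different fixed-point-free involutions. A four-element set has exactly three such involutions, which gives the colouring. ∎

**Theorem 15.** *Unless P = NP, Problem 3 has no deterministic polynomial-time solution for Rabin, Streett or Muller automata whose hypotheses have size polynomial in the size of the target.*

*Proof.* Suppose that such a learner exists. Given $\Gamma$, choose an injective $h_0$ with $2^k\le2|W|$, and answer the learner's queries using $\mathcal T_{h_0}$.

Equivalence queries can be answered, with counterexamples, in polynomial time. For Muller automata this is proved in [3]. For Rabin and Streett automata, each difference of the two languages is a union of polynomially many Streett conditions on the product, and Streett emptiness is decidable in polynomial time [9].

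If $\Gamma$ is 3-colourable, it has a proper colouring $h$ with $k=2$. Neither the language nor the loop index depends on the colouring, so all our answers are valid for $\mathcal T_h$. The hypotheses, and hence the counterexamples, have polynomial size. So within a fixed polynomial time bound, the learner returns an automaton equivalent to $\mathcal T_{h_0}$ with at most $5K-4$ states.

If $\Gamma$ is not 3-colourable, no such automaton exists by Lemma 14, applied to the complement in the Streett case. Running the learner up to the time bound and checking its output therefore decides 3-colourability. ∎

## 8 Conclusions and future work

The teacher of [14] suffices to learn every ω-regular language in polynomial time, as a parity automaton no larger than the target DPA. The same method handles limit-average automata. If every letter permutes the states of the target, all states are periodic, and Theorems 11 and 13 need no loop-index queries. For general targets our algorithm still uses them.

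Two questions remain. Theorem 15 excludes outputs with at most $n$ states, but not outputs of polynomial size, and we do not know whether the latter can be learned. We also do not know whether the factor $d$ in the number of equivalence queries is necessary.

## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, *Inf. Comput.* 75, 1987.

[2] D. Angluin and D. Fisman, Learning regular omega languages, *Theor. Comput. Sci.* 650, 2016.

[3] D. Angluin and D. Fisman, Polynomial time algorithms for inclusion and equivalence of deterministic omega acceptors, arXiv:2002.03191, 2020.

[4] J. L. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe, The query complexity of learning DFA, *New Gener. Comput.* 12, 1994.

[5] L. Bohn and C. Löding, Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm, MFCS 2021.

[6] L. Bohn and C. Löding, Constructing deterministic parity automata from positive and negative examples, *TheoretiCS* 3, 2024.

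[7] O. Carton and R. Maceiras, Computing the Rabin index of a parity automaton, *RAIRO Theor. Inform. Appl.* 33, 1999.

[8] A. Casares, On the minimisation of transition-based Rabin automata and the chromatic memory requirements of Muller conditions, CSL 2022.

[9] E. A. Emerson and C.-L. Lei, Modalities for model checking: branching time logic strikes back, *Sci. Comput. Program.* 8, 1987.

[10] D. Helmbold, R. Sloan and M. K. Warmuth, Learning nested differences of intersection-closed concept classes, *Mach. Learn.* 5, 1990.

[11] Y. Li, S. Schewe and Q. Tang, Angluin-style learning of deterministic Büchi and co-Büchi automata, IJCAI 2024.

[12] O. Maler and A. Pnueli, On the learnability of infinitary regular sets, *Inf. Comput.* 118, 1995.

[13] J. Michaliszyn and J. Otop, Approximate learning of limit-average automata, CONCUR 2019.

[14] J. Michaliszyn and J. Otop, Learning deterministic automata on infinite words, ECAI 2020.

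[15] J. Michaliszyn and J. Otop, Learning infinite-word automata with loop-index queries, *Artif. Intell.* 307, 2022.

[16] O. Reingold, L. Trevisan and S. Vadhan, Pseudorandom walks on regular digraphs and the RL vs. L problem, STOC 2006.

[17] R. L. Rivest and R. E. Schapire, Inference of finite automata using homing sequences, *Inf. Comput.* 103, 1993.

[18] R. L. Rivest and R. E. Schapire, Diversity-based inference of finite automata, *J. ACM* 41, 1994.

[19] S. Schewe, Beyond hyper-minimisation: minimising DBAs and DPAs is NP-complete, FSTTCS 2010.
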